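# Universal Limit Laws for Non-Convex Stochastic Optimization with High Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Known high-probability bounds for stochastic gradient descent with momentum (SGDM) on non-convex problems have the same order as those for SGD, and they worsen with the tails of the gradient noise. We study the unmodified method, with batch size one, when the effective stepsize is fixed and the momentum parameter tends to one. First, we prove that on every smooth dissipative objective the iterates have a limiting long-run distribution that depends on the noise only through its covariance. The covariance must be non-degenerate, but the noise may be state-dependent, anisotropic, discrete or sub-Weibull, and the effective stepsize need not be small. Next, under the Polyak–Łojasiewicz condition, we obtain a last-iterate bound in which the tail parameter no longer appears. Finally, when the covariance is a constant multiple of the identity, the limit is exactly a Gibbs law. The last iterate then comes arbitrarily close to the *global* minimum value, with no curvature condition and no injected noise. We give an instance on which SGD fails to do so for every sequence of stepsizes. The results for SGDM are asymptotic.

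## 1 Introduction

Polyak's momentum is a standard part of stochastic gradient training, but it has been hard to prove that it changes anything when batches are small. Li & Orabona (2020) gave high-probability bounds for non-convex SGDM under sub-Gaussian noise. Anonymous (n.d.), our starting point, treats sub-Weibull noise with tail parameter $\theta$. That paper bounds the gradient norm in general, and the function-value error under the Polyak–Łojasiewicz (PL) condition. Its bounds deteriorate with $\theta$ and have the same order as those for SGD, and it notes the lack of a clear separation between the two methods. Z. Liu (2026) gives guarantees in expectation under heavy-tailed noise. Other work finds little or no benefit from momentum with small batches or small stepsizes (Kidambi et al., 2018; Wang et al., 2024). In the noise-dominated regime, even linear stability is governed by the effective stepsize $\alpha=\eta/(1-\gamma)$ (Andreyev et al., 2026).

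On a non-convex objective, a small gradient does not tell us which minimum is found. That is decided by the long-run distribution of the iterates, which is often modeled by a diffusion with the covariance of the gradient noise (Mandt et al., 2017). The standard justification requires a vanishing stepsize and a bounded continuous-time horizon (Li et al., 2019). For SGD the model can be wrong in the long run. With light tails, the preferred minima depend on the whole cumulant generating function of the noise (Azizian et al., 2024). With tails heavier than exponential, wells are left by single large jumps (Imkeller et al., 2009).

Less is known with momentum. Stationary covariances have been computed for quadratic objectives (Liu et al., 2021), and H. Li (2026) compares first-exit times. Chen et al. (2014) observed that friction can balance gradient noise so as to preserve a Gibbs law, treating the noise as Gaussian. Guarantees of global convergence rely on injected Gaussian noise (Raginsky et al., 2017; Gao et al., 2022). For stable noise, Şimşekli et al. (2020) recover a Gibbs law by changing the dynamics.

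We determine the long-run distribution of plain SGDM in the limit $\gamma\to1$ with $\alpha$ fixed. Our contributions are as follows.

- In the general non-convex case, we prove that the limit exists and characterize it by an equation involving only the objective and $\alpha$ times the noise covariance. Replacing the true noise by Gaussian noise of the same covariance is therefore asymptotically exact, at any fixed effective stepsize.
- Under the PL condition, the limit satisfies a dimension-free bound that is linear in $\log(1/\delta)$ for every $\theta$.
- For a constant isotropic covariance, we bound the last iterate's gap to the global minimum without the PL condition. We then show that no choice of stepsizes gives SGD such a guarantee.

Together, these results show that high momentum changes where the algorithm ends up, even with batch size one.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. Appendix A tabulates the results. Appendices B and C contain the proofs.

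## 2 Preliminaries

### 2.1 Notations

The objective $F:\mathbb R^d\to\mathbb R$ may be an empirical risk, with examples sampled with replacement, or a population risk, with fresh examples. We write $F^*=\min F$ and denote the stochastic gradient by $\nabla F(x_t)+\xi_t$.

> **Algorithm 1** SGDM
>
> **Require:** $x_1$, $m_0$, momentum $\gamma\in(0,1)$, effective stepsize $\alpha>0$. Set $\eta=\alpha(1-\gamma)$.
>
> For $t=1,2,\dots$: $\quad m_t=\gamma m_{t-1}+\eta(\nabla F(x_t)+\xi_t)$, $\quad x_{t+1}=x_t-m_t$.

Thus each step is $\alpha$ times an exponential moving average of stochastic gradients. Put $h=\sqrt\eta$, $p_t=-m_{t-1}/h$ and $w_t=(x_t,p_t)$. Then

$$p_{t+1}=\gamma p_t-h\xi_t-h\nabla F(x_t),\qquad x_{t+1}=x_t+hp_{t+1},\qquad \gamma=1-h^2/\alpha. \tag{1}$$

We use $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the integral of a product over $\mathbb R^{2d}$, and $\|\cdot\|$, $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms. The *energy* and the Hamiltonian vector field are

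$$H(x,p)=F(x)-F^*+\tfrac12|p|^2,\qquad b(x,p)=(p,-\nabla F(x)).$$

The flow $\Phi_t$ of $b$ preserves $H$ and Lebesgue measure. A function $\varphi$ is a *first integral* if $\varphi\circ\Phi_t=\varphi$ a.e. for every $t$. Define the Hilbert space

$$V=\{\varphi\in L^2:\ \varphi\text{ is a first integral and }\nabla_p\varphi\in L^2\},$$

and let $V_c$ consist of its compactly supported elements. Let $\mathcal D_M$ be the set of probability densities $\rho$ on $\mathbb R^{2d}$ with $\|\rho\|^2+\langle\rho,H\rangle\le M$, and let $\mathcal D=\bigcup_M\mathcal D_M$. Every non-degenerate Gaussian density belongs to $\mathcal D$.

### 2.2 Assumptions

**Assumption 2.1.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.2.** There are $c_0,C_0>0$ such that $x\cdot\nabla F(x)\ge c_0|x|^2-C_0$ for all $x$.

**Remark 2.3.** This dissipativity condition holds for a Lipschitz loss with weight decay, and it allows any number of local minima and saddles. With Assumption 2.1, it makes $1+H(w)$, $1+|b(w)|^2$ and $1+|w|^2$ comparable up to constant factors.

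**Assumption 2.4.** Given the past, $\xi_t$ has law $\nu_{x_t}$, where $x\mapsto\nu_x$ is measurable. There are $K,\lambda>0$ and $\theta\ge1/2$ such that every $\nu_x$ has mean zero and

$$\int\exp\big((|\xi|/K)^{1/\theta}\big)\,\nu_x(d\xi)\le2,\qquad \Sigma(x):=\int\xi\xi^\top\nu_x(d\xi)\succeq\lambda I.$$

**Remark 2.5.** The first inequality is the sub-Weibull assumption of Anonymous (n.d.). We use only the resulting uniform bound on third moments. The second inequality is an additional requirement. For an empirical risk it needs more examples than parameters.

The last assumption is used only in parts (2) and (3) of Theorem 3.1.

**Assumption 2.6.** The characteristic functions $\hat\nu_x$ satisfy Cramér's condition uniformly: $\sup_x\sup_{|k|\ge r}|\hat\nu_x(k)|<1$ for every $r>0$.

## 3 Main Results

### 3.1 The Limit Law in the General Non-convex Case

For $\rho\in V$ and $\varphi\in V_c$, define

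$$\mathcal E(\rho,\varphi)=\int\Big(\frac\alpha2\Sigma(x)\nabla_p\rho+p\rho\Big)\cdot\nabla_p\varphi\;dx\,dp.$$

We say that SGDM *equilibrates to* a density $\pi$ if, for every bounded measurable $g$ and every $E\ge0$,

$$\frac1T\sum_{t=1}^T\mathbb E\,g(w_t)\to\langle\pi,g\rangle\qquad\text{and}\qquad\mathbb P\big(H(w_T)\le E\big)\to\pi(H\le E). \tag{2}$$

The second statement controls the last iterate, since $F(x_T)-F^*\le H(w_T)$.

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2 and 2.4 hold, and fix any $\alpha>0$. There is exactly one $\pi\in\mathcal D\cap V$ such that*

$$\mathcal E(\pi,\varphi)=0\qquad\text{for all }\varphi\in V_c. \tag{3}$$

*It is positive almost everywhere and depends only on $F$ and $\alpha\Sigma$. SGDM equilibrates to $\pi$ in each of the following regimes.*

*(1). The initial state $w_1$ has a fixed density in $\mathcal D$, the momentum is $\gamma=1-s/T$, and first $T\to\infty$, then $s\to\infty$.*

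*(2). Assumption 2.6 holds, $\alpha<2/L$, and $w_1$ has a fixed density in $\mathcal D$. The limit is along any sequence with $\gamma\to1$ and $(1-\gamma)T\to\infty$.*

*(3). Assumption 2.6 holds, $\alpha<2/L$, and the $\nu_x$ have uniformly bounded densities. The point $x_1$ is fixed and $m_0=0$. The limit is along any sequence with $\gamma\to1$ and $(1-\gamma)T/\log\frac1{1-\gamma}\to\infty$.*

**Remark 3.2.** Part (1) covers the discrete noise of a finite sum, and it allows effective stepsizes at which SGD diverges. In parts (2) and (3), the horizon may be arbitrarily long compared with $1/(1-\gamma)$.

The mechanism goes back to the weak-friction regime of Kramers (1940). The iterates follow $\Phi_t$ over about $1/h$ steps, while noise and friction act over about $1/h^2$ steps. Classical averaging results concern diffusions whose fast motion is well understood, such as oscillators with one degree of freedom (Freidlin & Weber, 1998; Freidlin & Wentzell, 2012). For a general objective, the flow may mix regular and chaotic motion.

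We therefore work with all Sobolev first integrals, without identifying them. This idea comes from elliptic equations with large drift (Berestycki et al., 2005; Constantin et al., 2008); see also the Dirichlet-form approach of Barret & von Renesse (2014). The new difficulty is that (1) is a non-Gaussian discrete recursion, run far beyond the time for which it stays close to the flow. Its noise acts on $p$ alone and may have no smoothing effect at all. Lemmas B.2–B.4 address these points.

### 3.2 Bounds with the Polyak–Łojasiewicz Condition

Let $\sigma_{\rm tot}^2=\sup_x\operatorname{tr}\Sigma(x)$, and let $\Lambda$ be the supremum of the largest eigenvalue of $\Sigma(x)$.

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that $2\mu(F-F^*)\le|\nabla F|^2$ for some $\mu\in(0,L]$. In each of the three regimes and for every $\delta\in(0,1)$,*

$$\liminf\ \mathbb P\Big(F(x_T)-F^*\le\alpha\Big(\frac L\mu\,\sigma_{\rm tot}^2+\Lambda\log\frac1\delta\Big)\Big)\ge1-\delta.$$

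**Remark 3.4.** The bound involves only the covariance of the noise. SGD with the same stepsize $\alpha$ does not satisfy it when $\theta>1/2$ and $\delta$ is small. Indeed, take $F(x)=\mu x^2/2$ and symmetric noise with $\mathbb P(|\xi|\ge u)=\exp(-u^{1/\theta})$. The last noise term alone gives $F(x_T)\ge\frac12\mu\alpha^2\log^{2\theta}\frac1{2\delta}$ with probability at least $\delta$. Note that $\delta$ is fixed before $\gamma\to1$. Theorem 3.3 does not replace the finite-time $\widetilde{\mathcal O}(1/T)$ bound of Anonymous (n.d.).

### 3.3 Global Bounds with Isotropic Covariance

#### 3.3.1 Upper Bound for SGDM

We now drop the PL condition. Let $Z=\int e^{-(F(x)-F^*)}dx$, which is finite by Assumption 2.2.

**Theorem 3.5.** *In the setting of Theorem 3.1, suppose that $\Sigma(x)=\sigma^2I$ for all $x$. Then*

$$\pi(x,p)\propto\exp\Big(-\frac{2F(x)+|p|^2}{\alpha\sigma^2}\Big).$$

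*If $\alpha\sigma^2\le1$, then in each of the three regimes and for every $\delta\in(0,1)$,*

$$\liminf\ \mathbb P\Big(F(x_T)-F^*\le\alpha\sigma^2\Big(\log\frac Z\delta+d\log\frac{\sqrt L}{\alpha\sigma^2}\Big)\Big)\ge1-\delta.$$

**Remark 3.6.** The bound tends to zero with $\alpha$, however many spurious minima $F$ has. Only the covariance must be isotropic and constant. This includes the noise model in the experiments of Anonymous (n.d.), which has independent standardized sub-Weibull coordinates.

Isotropy can be dropped if every element of $V$ depends on $p$ only through $|p|$. Averaging over spheres in $p$ then replaces $\Sigma$ by $(\operatorname{tr}\Sigma/d)I$ in (3), so a constant trace suffices. For $d\ge2$, this condition holds if $\Phi_t$ is ergodic on the connected components of almost every energy level. We do not verify it for any particular model.

#### 3.3.2 Lower Bound for SGD

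**Theorem 3.7.** *For every $\delta\in(0,1)$ there are a smooth $F:\mathbb R\to\mathbb R$, a starting point $x_1$ and i.i.d. bounded noise with the following properties.*

*(1). For every sequence of stepsizes $\eta_t\ge0$ and every $T$, SGD has $F(x_T)-F^*\ge1$ with probability at least $1-\delta$.*

*(2). For every $\epsilon>0$ and every sufficiently small $\alpha$, SGDM started from the same point satisfies $\liminf\mathbb P(F(x_T)-F^*\le\epsilon)\ge1-\delta$ in regime (3).*

**Remark 3.8.** Both methods use one stochastic gradient per step. The stepsizes of SGD are deterministic, but they may be arbitrarily large and may be tuned to $F$ and $T$. The separation concerns what each method can eventually reach. We do not bound the time SGDM needs, and we expect it to grow exponentially in $1/\alpha$ when barriers must be crossed.

## 4 Conclusions

At a fixed effective stepsize, high momentum gives SGDM a long-run distribution that retains only the covariance of the noise. This removes the tail parameter from the limiting bounds. For constant isotropic covariance, it also yields a global guarantee that SGD does not have. Convergence rates, degenerate covariances, and a version of Theorem 3.1(2) for discrete noise remain open.

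## References

A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, and P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.

Anonymous. High probability bounds for non-convex stochastic optimization with momentum. Manuscript under review, n.d.

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *ICML*, 2024.

F. Barret and M. von Renesse. Averaging principle for diffusion processes via Dirichlet forms. *Potential Analysis*, 41, 2014.

H. Berestycki, F. Hamel, and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Communications in Mathematical Physics*, 253, 2005.

T. Chen, E. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. In *ICML*, 2014.

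P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš. Diffusion and mixing in fluid flow. *Annals of Mathematics*, 168, 2008.

R. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98, 1989.

M. Freidlin and M. Weber. Random perturbations of nonlinear oscillators. *Annals of Probability*, 26, 1998.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

X. Gao, M. Gürbüzbalaban, and L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. *Operations Research*, 70, 2022.

P. Imkeller, I. Pavlyukevich, and T. Wetzel. First exit times for Lévy-driven diffusions with exponentially light jumps. *Annals of Probability*, 37, 2009.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. In *ICLR*, 2018.

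H. A. Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica*, 7, 1940.

H. Li. Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191, 2026.

Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 20, 2019.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. In *ICML Workshop on Beyond First Order Methods in ML Systems*, 2020.

K. Liu, L. Ziyin, and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. In *ICML*, 2021.

Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 18, 2017.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 1958.

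M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In *COLT*, 2017.

U. Şimşekli, L. Zhu, Y. W. Teh, and M. Gürbüzbalaban. Fractional underdamped Langevin dynamics: retargeting SGD with momentum under heavy-tailed gradient noise. In *ICML*, 2020.

R. Temam. *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.

R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. In *ICLR*, 2024.

## A Summary of Results

| Ref. | Method and regime | Measure | Dependence on the noise |
|---|---|---|---|
| Anonymous (n.d.) | SGDM, fixed $\gamma$, finite $T$ | gradient norm; function value under PL | $K$ and $\theta$ |
| Azizian et al. (2024) | SGD, stepsize $\to0$ | long-run law, on the exponential scale | cumulant generating function |
| Theorem 3.1 | SGDM, fixed $\alpha$, $\gamma\to1$ | long-run law | $\Sigma(\cdot)$ only |
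| Theorem 3.3 | same, under PL | $F(x_T)-F^*$ | $\sigma_{\rm tot}^2$ and $\Lambda$ |
| Theorem 3.5 | same, $\Sigma=\sigma^2I$, without PL | $F(x_T)-F^*$ | $\sigma^2$ only |

## B Auxiliary Lemmas

Throughout the appendices $h$ is small, and the constants $c,C>0$ do not depend on $h$ or $t$. One step of (1) consists of the friction map $R(x,p)=(x,\gamma p)$, then the shift $p\mapsto p-h\xi$, then the volume-preserving map

$$\Psi(x,p)=\big(x+hp-h^2\nabla F(x),\ p-h\nabla F(x)\big).$$

We write $\tau_v(x,p)=(x,p+v)$.

A function $\rho\in L^2$ is a first integral if and only if

$$\langle\rho,b\cdot\nabla g\rangle=0 \tag{4}$$

for all compactly supported Lipschitz $g$. This follows by differentiating $\langle\rho,g\circ\Phi_t\rangle$ in $t$. By mollification, it suffices to check (4) for smooth $g$.

**Lemma B.1.** *Let $0<t_0\le t\le L^{-1/2}$. For every $w$, the map $(u,v)\mapsto\tau_u\Phi_t\tau_vw$ is a bi-Lipschitz bijection of $\mathbb R^{2d}$, with constants depending only on $L$ and $t_0$. The same holds with $(R\Psi)^j$ in place of $\Phi_t$ when $jh=t$.*

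*Proof.* Let $y(r)$ be the difference of the positions of the trajectories started at $\tau_vw$ and $\tau_{v'}w$. Then

$$|y(r)-r(v-v')|\le L\int_0^r(r-r')|y(r')|\,dr'.$$

As long as $|y(r')|\le2r'|v-v'|$, the right side is at most $Lr^3|v-v'|/3\le r|v-v'|/3$. This bound therefore persists up to time $t$. As a function of $v$, the final position is thus $tv$ plus a map with Lipschitz constant $t/3$, so it is a bi-Lipschitz bijection. The final momentum is $u$ plus a Lipschitz function of $v$, which proves the first claim.

In the discrete case,

$$\Big|y_j-h\sum_{i<j}\gamma^i(v-v')\Big|\le Lh^2\sum_{i<j}(j-i)|y_i|.$$

Since $\sum_{i<j}(j-i)i\le j^3/6$ and $\gamma^j=1-\mathcal O(h)$, the same argument applies by induction. ∎

**Lemma B.2.** *Every $\varphi\in V$ belongs to the Sobolev space $W^{1,2}(\mathbb R^{2d})$, and $\|\nabla\varphi\|\le C\|\nabla_p\varphi\|$.*

*Proof.* Take $t=L^{-1/2}$ and $M_{u,v}=\tau_u\Phi_t\tau_v\Phi_{-t}$. All four factors preserve volume and $\varphi$ is a first integral. Hence

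$$\|\varphi\circ M_{u,v}-\varphi\|\le(|u|+|v|)\|\nabla_p\varphi\|.$$

By Lemma B.1, the map $(u,v)\mapsto M_{u,v}w-w$ is bi-Lipschitz uniformly in $w$, and it fixes $0$. Changing variables for each $w$ gives

$$\int_{|y|\le r}\|\varphi(\cdot+y)-\varphi\|^2dy\le C\int_{|(u,v)|\le Cr}\|\varphi\circ M_{u,v}-\varphi\|^2du\,dv\le Cr^{2d+2}\|\nabla_p\varphi\|^2.$$

Divide by $r^{2d+2}$, apply Plancherel's theorem, and let $r\to0$ using Fatou's lemma. ∎

The noise acts on densities by $\mathcal N\rho(x,p)=\int\rho(x,p+h\xi)\,\nu_x(d\xi)$. After a Fourier transform in $p$, this is multiplication by $\hat\nu_x(hk)$. By Assumption 2.4 there is $k_0>0$ such that, uniformly in $x$,

$$\big|\hat\nu_x(k)-1+\tfrac12k^\top\Sigma(x)k\big|\le C|k|^3,\qquad 1-|\hat\nu_x(k)|^2\ge\tfrac\lambda2|k|^2\quad\text{for }|k|\le k_0. \tag{5}$$

Let $\Pi$ be the orthogonal projection onto the $p$-frequencies $|k|\le k_0/h$.

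**Lemma B.3.** *For $\rho,g\in L^2$ with $\Pi g=g$,*

$$\|\rho\|^2-\|\mathcal N\rho\|^2\ge\tfrac\lambda2h^2\|\nabla_p\Pi\rho\|^2,$$

$$\Big|\langle\mathcal N\rho-\rho,g\rangle+\tfrac{h^2}2\langle\Sigma\nabla_p\Pi\rho,\nabla_pg\rangle\Big|\le Ch^3\|\nabla_p\Pi\rho\|\,\|\nabla_p^2g\|.$$

*Proof.* Both follow from (5) and Plancherel's theorem in $p$. For the first, use $|\hat\nu_x|\le1$ at the remaining frequencies. For the second, write $|k|^3=|k|\cdot|k|^2$ and apply the Cauchy–Schwarz inequality. ∎

The next lemma is the key step. It turns a rough first integral into a function that has only low frequencies and is almost conserved by the discrete dynamics.

**Lemma B.4.** *For each $\varphi\in V_c$ there are smooth $\varphi_h$ with $\Pi\varphi_h=\varphi_h$ such that, as $h\to0$,*

$$\|\varphi_h-\varphi\|+\big\|(1+|w|)\nabla(\varphi_h-\varphi)\big\|+h\|\nabla^2\varphi_h\|\to0,\qquad\|\varphi_h\circ\Psi-\varphi_h\|=o(h^2).$$

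*Proof.* Let $J$ be a real, even Schwartz function on $\mathbb R^{2d}$ with integral one and Fourier support in $\{|k|\le k_0/2\}$. Put

$$\psi(w)=\int J(y)\varphi(w-hy)\,dy,\qquad D(x,p)=(x+hp/2,\,p),\qquad\varphi_h=\psi\circ D^{-1}.$$

The $p$-frequencies of $\varphi_h$ are at most $(1+h/2)k_0/(2h)$, so $\Pi\varphi_h=\varphi_h$. By Lemma B.2, $\varphi\in W^{1,2}$. Translations and linear changes of variables are strongly continuous in $L^2$ with weight $(1+|w|)^2$, which gives the first two limits. The third holds because

$$h\nabla^2\psi(w)=\int\nabla J(y)\otimes\nabla\varphi(w-hy)\,dy\qquad\text{and}\qquad\int\nabla J=0.$$

The map $\Gamma=D^{-1}\Psi D$ is the leapfrog step: a half step in $x$, a full step in $p$, and a half step in $x$. Since $D$ and $\Phi_h$ preserve volume,

$$\|\varphi_h\circ\Psi-\varphi_h\|=\|\psi\circ\Gamma-\psi\|\le\|\psi\circ\Phi_h-\psi\|+\|\psi\circ\Gamma\Phi_{-h}-\psi\|. \tag{6}$$

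The first term in (6) is at most $h\|b\cdot\nabla\psi\|$. We bound it by a commutator argument in the manner of DiPerna & Lions (1989). Since $b\cdot\nabla\varphi=0$ a.e.,

$$h^{-1}\,b(w)\cdot\nabla\psi(w)=\int J(y)\,\frac{b(w)-b(w-hy)}h\cdot\nabla\varphi(w-hy)\,dy.$$

The difference quotient is bounded by $C|y|$. We may therefore replace $\nabla\varphi(w-hy)$ by $\nabla\varphi(w)$, with an error tending to zero in $L^2$. The resulting integral is bounded by $C|\nabla\varphi(w)|$. It tends to zero wherever $b$ is differentiable, because $\int yJ(y)\,dy=0$. Rademacher's theorem and dominated convergence show that the first term is $o(h^2)$.

For the second term, write $\Gamma\Phi_{-h}=\mathrm{id}+h^2e_h$. We need three facts.

- Both $\Gamma(w)$ and $\Phi_h(w)$ equal $w+hb(w)+\mathcal O(h^2|b(w)|)$, so $|e_h(w)|\le C(1+|w|)$.
- Both $\Gamma-\mathrm{id}$ and $\Phi_{-h}-\mathrm{id}$ are $Ch$-Lipschitz, hence so is $h^2e_h$.
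- We have $e_h(x,p)\to0$ if $\nabla F$ is differentiable at $x$. Indeed, replacing $\nabla F$ by its affine approximation at $x$ changes $\Gamma\Phi_{-h}(x,p)$ by $o(h^2)$. For an affine force, the leapfrog step has error $\mathcal O(h^3)$.

Let $G_r=\mathrm{id}+rh^2e_h$ for $r\in[0,1]$. Then

$$h^{-2}(\psi\circ G_1-\psi)=\int_0^1(\nabla\psi\circ G_r)\cdot e_h\,dr.$$

By the first two facts, $\|(g\circ G_r)\cdot e_h\|\le C\|(1+|w|)g\|$ for every vector field $g$. By the third, this norm tends to zero uniformly in $r$ when $g$ is continuous with compact support. Now $\nabla\psi\to\nabla\varphi$ in the weighted norm, and $\nabla\varphi$ can be approximated in that norm by such fields. The second term in (6) is therefore $o(h^2)$. ∎

**Lemma B.5.** *We have $\mathbb EH(w_{t+1})\le(1+Ch^2)\,\mathbb EH(w_t)+Ch^2$. If $\alpha<2/L$, the factor $1+Ch^2$ can be replaced by $1-ch^2$.*

*Proof.* Smoothness gives $F(x_{t+1})\le F(x_t)+h\nabla F(x_t)\cdot p_{t+1}+\frac L2h^2|p_{t+1}|^2$. Expanding $|p_{t+1}+h\nabla F(x_t)|^2=|\gamma p_t-h\xi_t|^2$ then yields

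$$H(w_{t+1})\le F(x_t)-F^*+\tfrac12|\gamma p_t-h\xi_t|^2+\tfrac L2h^2|p_{t+1}|^2-\tfrac12h^2|\nabla F(x_t)|^2.$$

Since $\gamma=1-h^2/\alpha$, the conditional expectation of the right side is at most

$$H(w_t)-h^2\big(\tfrac1\alpha-\tfrac L2-Ch\big)|p_t|^2-h^2\big(\tfrac12-Ch\big)|\nabla F(x_t)|^2+Ch^2.$$

Use $|p|^2\le2H$ for the first claim and $|b|^2\ge cH-C$ for the second. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

The proof has five parts. Fix a smooth non-increasing $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and write $\chi=\chi_0(H/N)$ for $N\ge1$. Multiplication by $\chi$ maps $V$ into $V_c$.

**(1.) The averaged equation.** Suppose $h\to0$ and the densities of $w_1$ lie in $\mathcal D_M$ and converge weakly in $L^2$ to $\rho^{\rm in}$. By tightness, $\rho^{\rm in}\in\mathcal D_M$. Let $q_t$ and $q_t'$ be the densities of $w_t$ and $Rw_t$. Then $\|q_t'\|^2=\gamma^{-d}\|q_t\|^2$ and $q_{t+1}=(\mathcal Nq_t')\circ\Psi^{-1}$. Lemma B.3 gives

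$$\|q_{t+1}\|^2+\tfrac\lambda2h^2\|\nabla_p\Pi q_t'\|^2\le\gamma^{-d}\|q_t\|^2. \tag{7}$$

View these sequences as step functions of the slow time $s=(1-\gamma)(t-1)$. By (7), on each interval $[0,S]$ the function $q$ is bounded in $L^\infty(0,S;L^2)$, and $\nabla_p\Pi q'$ is bounded in $L^2(0,S;L^2)$. Pass to a subsequence along which $q$ converges weakly to some $\rho$ on every such interval. The adjoint of the map $q_t\mapsto\Pi q_t'$ tends strongly to the identity. Hence $\Pi q'$ has the same weak limit, and $\nabla_p\Pi q'$ converges weakly to $\nabla_p\rho$. By Lemma B.5, $\rho_s$ is a probability density for a.e. $s$, with locally bounded mean energy.

For $g\in C_c^\infty$, Taylor expansion and the zero mean of the noise give

$$\langle q_{t+1}-q_t,g\rangle=h\langle q_t,b\cdot\nabla g\rangle+\mathcal O(h^2).$$

Sum over a slow-time interval and multiply by $h$. In the limit, $\int\langle\rho_s,b\cdot\nabla g\rangle\,ds=0$ over every interval. Using a countable dense family of $g$ in (4), we conclude that $\rho_s\in V$ for a.e. $s$.

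Now fix $\varphi\in V_c$ and take $\varphi_h$ from Lemma B.4. The three parts of a step contribute

$$\begin{aligned}
\langle q_t'-q_t,\varphi_h\rangle&=-(1-\gamma)\langle q_t,p\cdot\nabla_p\varphi\rangle+o(h^2)\|q_t\|,\\
\langle\mathcal Nq_t'-q_t',\varphi_h\rangle&=-\tfrac{h^2}2\langle\Sigma\nabla_p\Pi q_t',\nabla_p\varphi\rangle+o(h^2)\|\nabla_p\Pi q_t'\|,\\
\langle q_{t+1}-\mathcal Nq_t',\varphi_h\rangle&=\langle\mathcal Nq_t',\varphi_h\circ\Psi-\varphi_h\rangle=o(h^2)\|q_t\|.
\end{aligned}$$

The first line holds because the weighted convergence of gradients gives $(\varphi_h\circ R-\varphi_h)/(1-\gamma)\to-p\cdot\nabla_p\varphi$ in $L^2$. The second uses Lemma B.3 and $h\|\nabla^2\varphi_h\|\to0$. The third is the last assertion of Lemma B.4.

The $o(h^2)$ factors do not depend on $t$. By (7) and the Cauchy–Schwarz inequality, the errors sum to $o(1)$ over $\mathcal O(h^{-2})$ steps. Since $h^2=\alpha(1-\gamma)$, whenever $(1-\gamma)t\to s$ the quantity $\langle q_t,\varphi\rangle$ converges to the right side of

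$$\langle\rho_s,\varphi\rangle=\langle\rho^{\rm in},\varphi\rangle-\int_0^s\mathcal E(\rho_r,\varphi)\,dr. \tag{8}$$

In particular, (8) holds for a.e. $s$.

**(2.) Uniqueness.** Consider any solution of (8) that lies in $L^\infty(0,S;L^2)\cap L^2(0,S;V)$ for all $S$. Let $\mathcal H$ be the $L^2$ closure of $V$. We use the Lions–Magenes lemma (Temam, 1977, Chapter III, Lemma 1.2): if $u\in L^2(0,S;V)$ has a derivative in $L^2(0,S;V')$, then $u$ has a version that is continuous in $\mathcal H$, and $\frac d{ds}\|u\|^2=2\langle u',u\rangle$.

The lemma applies to $u=\chi\rho$, whose derivative is the functional $\varphi\mapsto-\mathcal E(\rho,\chi\varphi)$. Thus $\frac d{ds}\|\chi\rho\|^2=-2\mathcal E(\rho,\chi^2\rho)$. Integration by parts gives

$$\langle p\rho,\nabla_p(\chi^2\rho)\rangle=-\tfrac d2\|\chi\rho\|^2+\langle\rho^2,\chi\,p\cdot\nabla_p\chi\rangle.$$

Moreover, $|\nabla_p\chi|\le CN^{-1/2}$ and $|p\cdot\nabla_p\chi|\le C\mathbf 1_{H\ge N}$. Letting $N\to\infty$, we obtain, in integrated form,

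$$\frac d{ds}\|\rho_s\|^2=d\,\|\rho_s\|^2-\alpha\langle\Sigma\nabla_p\rho_s,\nabla_p\rho_s\rangle. \tag{9}$$

It follows that $\rho$ has a version continuous in $L^2$, for which (8) holds at every $s$. Its value at $0$ is the projection of $\rho^{\rm in}$ onto $\mathcal H$. Applying (9) and Grönwall's inequality to the difference of two solutions proves uniqueness.

Write $\rho_s=P_s\rho^{\rm in}$. By uniqueness, $P_s$ extends linearly to the span of $\mathcal D$ and satisfies $P_{s+r}=P_sP_r$. By part (1.) and continuity it maps $\mathcal D$ into $\mathcal D$, so it is an $L^1$ contraction. Uniqueness also removes the need for a subsequence. Hence, if $(1-\gamma)T\to S>0$,

$$\frac1T\sum_{t=1}^T\mathbb Eg(w_t)\to\frac1S\int_0^S\langle P_s\rho^{\rm in},g\rangle\,ds,\qquad\mathbb E\varphi(w_T)\to\langle P_S\rho^{\rm in},\varphi\rangle. \tag{10}$$

Here $\varphi\in V_c$. Any bounded measurable $g$ is allowed, since the energy bound lets us truncate it to a compact set.

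**(3.) Uniform bounds and positivity.** If $\varphi=G(H)$, where $G$ has compact support and a Lipschitz derivative, integration by parts in $p$ gives

$$-\mathcal E(\rho,\varphi)=\Big\langle\rho,\ G'(H)\big(\tfrac\alpha2\operatorname{tr}\Sigma-|p|^2\big)+\tfrac\alpha2G''(H)\,p^\top\Sigma p\Big\rangle. \tag{11}$$

Taking $\varphi=H\chi$ and $N\to\infty$ yields

$$\frac d{ds}\langle\rho_s,H\rangle=\big\langle\rho_s,\tfrac\alpha2\operatorname{tr}\Sigma-|p|^2\big\rangle.$$

Taking $g=\chi\,x\cdot p$ in (4) and $N\to\infty$ yields $\langle\rho_s,|p|^2\rangle=\langle\rho_s,x\cdot\nabla F\rangle$. By Assumption 2.2, it follows that $\langle\rho_s,|p|^2\rangle\ge c\langle\rho_s,H\rangle-C$. So $\langle\rho_s,H\rangle$ is bounded uniformly in $s$.

Splitting into low and high frequencies, as in Nash (1958), shows that $\|\rho\|^2\le\epsilon\|\nabla\rho\|^2+C_\epsilon$ for every probability density. Together with (9) and Lemma B.2, this gives

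$$\frac d{ds}\|\rho_s\|^2\le-\|\rho_s\|^2-c\|\nabla\rho_s\|^2+C.$$

Consequently, for each $M$ there is $M'$ such that, for all $\rho^{\rm in}\in\mathcal D_M$ and $s\ge0$,

$$\rho_s\in\mathcal D_{M'}\qquad\text{and}\qquad\int_s^{s+1}\|\nabla\rho_r\|^2dr\le M'. \tag{12}$$

We next show that $\rho_s>0$ a.e. for a.e. $s$. Let $\ell=\log(\rho+\epsilon)$ and test (8) with $\chi^2/(\rho_s+\epsilon)\in V_c$. This time-dependent choice is justified by first averaging $\rho$ over short time intervals and then shrinking the intervals. We obtain

$$\frac d{ds}\langle\chi^2,\ell\rangle=\Big\langle\tfrac\alpha2\Sigma\nabla_p\ell+\frac{p\rho}{\rho+\epsilon},\ \chi^2\nabla_p\ell-2\chi\nabla_p\chi\Big\rangle\ge\frac{\alpha\lambda}4\|\chi\nabla_p\ell\|^2-C_N.$$

For $\epsilon\le1/e$ we have $\log\epsilon\le\ell\le\rho$. Hence $\int_0^S\|\chi\nabla_p\ell\|^2ds\le C_{N,S}\log(1/\epsilon)$.

As $\epsilon\to0$, the functions $1+\ell/\log(1/\epsilon)$ converge locally in $L^2$ to $\mathbf 1_{\rho>0}$. By the last bound, their $p$-gradients converge locally to zero. For a.e. $s$, the first integral $\mathbf 1_{\rho_s>0}$ therefore does not depend on $p$. By Lemma B.2, $\chi\mathbf 1_{\rho_s>0}\in W^{1,2}$ for every $N$. An indicator function that is locally in $W^{1,2}$ is constant, and $\rho_s$ has mass one. So $\rho_s>0$ a.e.

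**(4.) The long-time limit.** The set $\mathcal K=\{\rho\in\mathcal D_{M'}\cap V:\|\nabla\rho\|^2\le M'\}$ is convex. It is compact in $L^1$ by Rellich's theorem and the energy bound. By (12), a solution started in $\mathcal D_M$ visits $\mathcal K$ in every unit time interval.

Its averages $\bar\rho_n=\frac1n\int_0^n\rho_s\,ds$ also lie in $\mathcal K$, and they satisfy $\|P_s\bar\rho_n-\bar\rho_n\|_1\le2s/n$. Any limit point $\pi$ is thus fixed by all $P_s$. It solves (3), and it is positive a.e. by part (3.). Fix one such $\pi$.

For any solution started in $\mathcal D$, the distance $\|\rho_s-\pi\|_1$ decreases to some $a\ge0$. Choose $s_n\to\infty$ with $\rho_{s_n}\to\rho^*\in\mathcal D$ in $L^1$, and put $u=\rho^*-\pi$. Then $\|P_su\|_1=\|u\|_1=a$ for all $s$. Suppose $a>0$. The positive and negative parts $u^\pm$ are then nonzero multiples of elements of $\mathcal D$. By part (3.), both $P_su^+$ and $P_su^-$ are positive a.e. for some $s$. This forces $\|P_su\|_1<a$, a contradiction. Hence $a=0$.

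Every solution of (3) in $\mathcal D\cap V$ is a stationary solution of (8), so it equals $\pi$. Pointwise convergence of contractions is uniform on the compact set $\mathcal K$. Therefore

$$\lim_{s\to\infty}\ \sup_{\rho\in\mathcal D_M}\|P_s\rho-\pi\|_1=0\qquad\text{for every }M. \tag{13}$$

Equations (10) and (13) prove (2) in regime (1). For the energy, take $\varphi=G(H)$ with $G$ smooth and compactly supported, and note that the level sets of $H$ have measure zero.

**(5.) Arbitrarily long horizons.** Assume now $\alpha<2/L$ and Assumption 2.6. Lemma B.5 bounds $\mathbb EH(w_t)$ uniformly in $t$ and $h$. We prove a similar bound for $\|q_t\|$.

Put $\Delta_t=\|q_t'\|^2-\|\mathcal Nq_t'\|^2$. By (5) and Assumption 2.6, $1-|\hat\nu_x(k)|^2\ge c\min(|k|^2,1)$. Plancherel's theorem then gives, for $|v|\le\epsilon$ and $h\le\epsilon$,

$$\|\mathcal Nq_t'-q_t'\|^2\le C\Delta_t,\qquad\|q_t'\circ\tau_v-q_t'\|^2\le C(\epsilon/h)^2\Delta_t. \tag{14}$$

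Let $U$ push densities forward by $R\Psi$. Then $q_{t+1}'=U\mathcal Nq_t'$ and $\|q_{t+1}'\|^2=\gamma^{-d}(\|q_t'\|^2-\Delta_t)$.

Consider a block of $3m$ steps, where $m=\lceil\epsilon/h\rceil$ and $\epsilon\le L^{-1/2}/4$ is a small constant. Let $A$ and $A'$ be the values of $\|q'\|^2$ at its start and end. With $C_1=4d/\alpha$, we have $\gamma^{-3md}\le1+C_1\epsilon h$ for small $h$. If the sum of the $\Delta_t$ over the block exceeds $2C_1\epsilon hA$, then $A'\le(1-C_1\epsilon h)A$.

Otherwise, there are $i$ in the first third of the block and $j$ in the last third with $\Delta_i,\Delta_j\le2C_1h^2A$. Also $\|q_j'\|^2\ge A/2$, and (14) gives

$$\|q_j'-U^{j-i}q_i'\|\le C\sum_t\sqrt{\Delta_t}\le C\sqrt{m\epsilon hA}\le C\epsilon\sqrt A.$$

Let $\mathcal J$ average over the shifts $\tau_v$ with $|v|\le\epsilon$. The second inequality in (14), applied at $i$ and $j$, shows that

$$\|q_j'-\mathcal JU^{j-i}\mathcal Jq_i'\|\le C\epsilon\sqrt A.$$

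This $C$ does not depend on $\epsilon$, so we may fix $\epsilon$ with $C\epsilon\le1/4$.

Now $\mathcal JU^{j-i}\mathcal Jq_i'$ is the density of $\tau_u(R\Psi)^{j-i}\tau_vw$, where $w\sim q_i'$ and $u,v$ are independent and uniform on the ball of radius $\epsilon$. Since $\epsilon\le(j-i)h\le4\epsilon$, Lemma B.1 bounds this density by a constant $C_\epsilon$. Its squared $L^2$ norm is then at most $C_\epsilon$. So $\sqrt{A/2}-\sqrt A/4\le\sqrt{C_\epsilon}$, which gives $A\le5C_\epsilon$. In both cases,

$$A'\le\max\{(1-C_1\epsilon h)A,\ 10C_\epsilon\}. \tag{15}$$

Within a block, the squared norm grows by a factor of at most two. In regime (2), it follows that all $q_t$ lie in a single set $\mathcal D_M$.

In regime (3), the pair $(x_2,p_3)$ has density at most $Ch^{-3d}$ by (1). So does its shear $w_3$. By (15), the densities enter a single set $\mathcal D_M$ within $\mathcal O(h^{-2}\log(1/h))=o(T)$ steps and remain there.

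Finally, fix $g$, $\varphi$ and an error tolerance. By (13), there is $S$ such that both limits in (10) are within half the tolerance of their values under $\pi$, for every $\rho^{\rm in}\in\mathcal D_M$. Every sequence in $\mathcal D_M$ has a weakly convergent subsequence. Hence, for small $h$, every run of $\lceil S/(1-\gamma)\rceil$ steps started in $\mathcal D_M$ is within the tolerance. Apply this to consecutive runs for the time average, and to the run ending at $T$ for the last iterate. This proves (2) in regimes (2) and (3). ∎

### C.2 Proof of Theorem 3.3

Put $r=1/(\alpha\Lambda)$ and $g(E)=\min(e^{rE},n)$ for $n\ge1$, so that $0\le g'\le rg$. Below, $g$ stands for $g(H)$ and $\pi[\cdot]$ denotes expectation under $\pi$.

Apply (3) and (11) with $G'(E)=g(E)\chi_0(E/N)$, and let $N\to\infty$. This gives

$$\pi[g|p|^2]=\tfrac\alpha2\pi[g\operatorname{tr}\Sigma]+\tfrac\alpha2\pi[g'\,p^\top\Sigma p]\le\tfrac\alpha2\sigma_{\rm tot}^2\,\pi[g]+\tfrac12\pi[g|p|^2].$$

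Hence $\pi[g|p|^2]\le\alpha\sigma_{\rm tot}^2\,\pi[g]$.

Next apply (4) to the compactly supported Lipschitz function $\chi g\,p\cdot\nabla F$, and let $N\to\infty$. We obtain

$$\pi[g|\nabla F|^2]=\pi[g\,p^\top\nabla^2F\,p]\le L\,\pi[g|p|^2].$$

By the PL inequality and $\mu\le L$,

$$\pi[gH]\le\Big(\frac L{2\mu}+\frac12\Big)\pi[g|p|^2]\le\frac L\mu\,\alpha\sigma_{\rm tot}^2\,\pi[g].$$

Jensen's inequality and $\log g\le rH$ give

$$\log\pi[g]\le\frac{\pi[g\log g]}{\pi[g]}\le r\,\frac L\mu\,\alpha\sigma_{\rm tot}^2.$$

Let $n\to\infty$ and apply Markov's inequality. With probability at least $1-\delta$ under $\pi$,

$$H\le\alpha\Big(\frac L\mu\,\sigma_{\rm tot}^2+\Lambda\log\frac1\delta\Big).$$

The theorem follows from (2). ∎

### C.3 Proof of Theorem 3.5

Put $a=\alpha\sigma^2$. The density proportional to $e^{-2H/a}$ lies in $\mathcal D\cap V$ and satisfies $\frac a2\nabla_p\pi+p\pi=0$. It is therefore the unique solution of (3).

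Smoothness at a global minimizer gives $\int e^{-2H/a}\ge a^dL^{-d/2}\big(\int_{\mathbb R}e^{-u^2}du\big)^{2d}$. For $a\le1$, we also have $\int e^{-H/a}\le\int e^{-H}=Z\big(\int_{\mathbb R}e^{-u^2/2}du\big)^d$. Since $\int e^{-u^2/2}du\le\big(\int e^{-u^2}du\big)^2$,

$$\pi\big[e^{H/a}\big]\le Z\big(\sqrt L/a\big)^d.$$

Markov's inequality and (2) complete the proof. ∎

### C.4 Proof of Theorem 3.7

Let $F(x)=\frac12(|x|-3)^2$ for $|x|\ge\delta$, and extend it smoothly to $I=[-\delta,\delta]$ so that $F^*=-1$. Let the noise be uniform on $[-1,1]$, and let $x_1=3$. All the assumptions of regime (3) hold when $\alpha<2/L$, and $\Sigma=1/3$. Part (2) follows from Theorem 3.5.

For part (1), first consider a step with $\eta_t\le1$ from a point $x_t>\delta$. Then

$$x_{t+1}=(1-\eta_t)x_t+\eta_t(3-\xi_t)>\delta.$$

By symmetry, no step with $\eta_t\le1$ can enter $I$ from outside.

If $\eta_t>1$, then given the past, $x_{t+1}$ is uniform on an interval of length $2\eta_t$. It therefore lies in $I$ with probability at most $\delta$.

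If no $t<T$ has $\eta_t>1$, then $x_T\notin I$. Otherwise let $t$ be the last such index. The event $x_T\in I$ implies $x_{t+1}\in I$, so it has probability at most $\delta$. Outside $I$ we have $F-F^*\ge1$, which completes the proof. ∎
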